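# MONOTONE STOCHASTIC VARIATIONAL INEQUALITIES: WORST-CASE SCENARIO COUNTS AND THE CRITICAL DIMENSION FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic variational inequality (SVI) is usually solved after its distribution has been replaced by finitely many scenarios. This paper determines when, in the worst case, well-chosen weighted scenarios improve on the Monte Carlo count $\varepsilon^{-2}$ for a small error $\varepsilon$. The scenario maps are continuous, monotone and bounded by one on the ball of radius two in $R^n$, $n\ge2$. Their distribution is arbitrary. One set of scenarios must serve all closed convex feasible sets in the unit ball and all constant shifts of the map. Suppose first that the expected map is $\Lambda$-Lipschitz, $\Lambda\ge1$, and put $t=\Lambda^{(n-1)/2}\varepsilon^2$. Up to constants depending on $n$, the number of scenarios needed for a gap residual $\varepsilon$ is $\varepsilon^{-2}t^{1/(n+1)}$ if $t\le1$, and $\varepsilon^{-2}(1+\ln t)$ if $t\ge1$. When the identity is added to the map and the error is the distance to the solution, no Lipschitz bound is required, and five is a critical dimension. The count is $O(\varepsilon^{-(3n+1)/(n+3)})$ for $n\le4$, is of order $\varepsilon^{-2}$ for $n=5$, and is of order $n\varepsilon^{-2}\ln(1/\varepsilon)$ for $n\ge6$. In the last case, independent sampling is optimal up to an absolute constant. The exact exponents for $n=2,3,4$ remain open. We apply the results to expected residual minimization.

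**Key words.** Stochastic variational inequalities, monotone map, scenario generation, sample average approximation, smoothing, expected residual minimization, discrepancy.

**AMS subject classifications.** 90C33, 90C15, 65D32.

## 1. Introduction.

Let $X\subseteq R^n$ be nonempty, compact and convex, and let $H:X\to R^n$ be continuous. A point $y\in X$ solves the variational inequality VI$(X,H)$ exactly when the nonnegative quantity

$$\mathrm{gap}(y;X,H)=\max_{x\in X}\,(y-x)^TH(y)$$

vanishes. In a stochastic model, $H$ contains an expectation $F_P(x)=E_P[F(\xi,x)]$, where $P$ is a probability measure on a set $\Xi$ of scenarios. Both standard formulations lead to such a problem.

- In the *expected value* formulation [8, 19], $F(\xi,\cdot)$ is the cost map of the scenario.
- In *expected residual minimization* (ERM) [3], $F(\xi,\cdot)$ is the gradient of a smoothed residual, and the variational inequality describes the stationary points.

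For computation, $P$ is replaced by a *scenario rule* $Q$, that is, a probability measure carried by finitely many points of $\Xi$.

Chen, Wets and Zhang [3] combine this step with smoothing. They prove convergence of minimizers for independent, identically distributed (iid) samples, and also for quasi-Monte Carlo rules that converge uniformly. For stationary points they treat iid samples only; see [3, Theorems 3.7–3.9]. Their analysis raises two questions. Can solutions be approximated more economically by choosing the scenarios than by drawing them? How much smoothness does this take? We study both for all scenario rules at once. Let $B$ be the closed unit ball of $R^n$, $n\ge2$.

ASSUMPTION 1. *The map $F:\Xi\times2B\to R^n$ is measurable in $\xi$ and continuous in $x$. For all $\xi\in\Xi$ and $x,y\in2B$,*

$$\|F(\xi,x)\|\le1,\qquad (y-x)^T\big(F(\xi,y)-F(\xi,x)\big)\ge0 .$$

Nothing is assumed about the dimension of $\xi$ or about smoothness in $\xi$.

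By Carathéodory's theorem, $n+1$ scenarios reproduce one known solution of one problem. A rule that stands in for the distribution should remain valid when deterministic data, such as demands or tolls, are changed. We therefore measure errors as follows.

DEFINITION 1.1. *In both statements, $X$ ranges over the nonempty closed convex subsets of $B$, and $q$ over $R^n$.*

*(i) A rule $Q$ has gap error at most $\varepsilon$ if every solution $y$ of every VI$(X,q+F_Q)$ satisfies $\mathrm{gap}(y;X,q+F_P)\le\varepsilon$.*

*(ii) A rule $Q$ has distance error at most $\varepsilon$ if every solution of every VI$(X,I+q+F_Q)$ is within $\varepsilon$ of the unique solution of VI$(X,I+q+F_P)$.*

*For $\Lambda\ge1$, let $N_g(n,\Lambda,\varepsilon)$ be the least $N$ such that every pair $(F,P)$ satisfying Assumption 1, with $F_P$ $\Lambda$-Lipschitz, has a rule with at most $N$ scenarios and gap error at most $\varepsilon$. Define $N_d(n,\varepsilon)$ in the same way for the distance error, with no Lipschitz condition.*

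Put

$$\omega_p(t)=t^{1/(p+1)}\quad(0<t\le1),\qquad \omega_p(t)=1+\ln t\quad(t\ge1).$$

The main contribution consists of two results, valid for all sufficiently small $\varepsilon$. The first is the formula

$$N_g(n,\Lambda,\varepsilon)\asymp\varepsilon^{-2}\,\omega_n\big(\Lambda^{(n-1)/2}\varepsilon^2\big),\tag{1.1}$$

with constants that depend only on $n$. Thus $o(\varepsilon^{-2})$ scenarios suffice exactly when $\Lambda=o(\varepsilon^{-4/(n-1)})$. The second result is

$$\begin{array}{ll}
c\,\varepsilon^{-2n/(n+1)}\le N_d(n,\varepsilon)\le C\,\varepsilon^{-(3n+1)/(n+3)},& n=2,3,4,\\[2pt]
N_d(n,\varepsilon)\asymp\varepsilon^{-2},& n=5,\\[2pt]
N_d(n,\varepsilon)\asymp n\,\varepsilon^{-2}\ln(1/\varepsilon),& n\ge6,
\end{array}\tag{1.2}$$

with absolute constants. The upper exponents in the first line are $7/5$, $5/3$ and $13/7$. So, up to dimension four, monotonicity and boundedness alone allow a polynomial gain over Monte Carlo. We do not determine the exact exponents there. From dimension six on, the optimal order is attained by an iid sample. The lower bounds persist if negative weights are allowed and each retained scenario is smoothed by any procedure fixed in advance.

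Henrion and Römisch [10] formulated scenario generation as a best approximation problem for the expected recourse function. Fast quasi-Monte Carlo rates for stochastic programs, as in [9], rest on structure in $\xi$ that is absent here. For iid samples, Davis and Drusvyatskiy [4] proved the uniform rate $O(\sqrt{n\ln N/N})$ for proximal maps of weakly convex losses. Our iid bound is a version of theirs for monotone maps. Since our hard instances are gradients of convex functions, (1.2) shows that for $n\ge6$ no choice of scenarios removes the dimension or the logarithm from the resulting sample size. Tian and Royset [18] showed that uniform laws of large numbers can fail for convex subdifferentials. The logarithmic branch of (1.1) is a quantitative counterpart of that phenomenon.

The closest bounds that improve on Monte Carlo concern averages of *ridge* functions. They come from the approximation of zonoids [1, 13] and the discrepancy of half-spaces [12]. In particular, Siegel [16] obtained the uniform rate $N^{-1/2-1/(2n)}$ for gradients of averages of the functions $\max\{a^Tx+b,0\}$. His proof uses the finite Vapnik–Chervonenkis dimension of half-spaces, which has no analogue for general monotone maps. We take the scheme of repeated partial coloring from these works; see also [15]. The new ingredient is a structure theorem for monotone families. It produces $\Lambda^{(n-1)/2}$ where a covering by balls would produce $\Lambda^n$, and it still applies when there is no Lipschitz bound.

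Section 2 proves the structure theorem. Section 3 derives the upper bounds in (1.1) and (1.2), and Section 4 the lower bounds. Section 5 treats stationary points of the smoothed ERM-formulation of [3], and shows that the barrier $\varepsilon^{-2}$ already occurs for ERM with a linear map in six variables.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $I$ is the identity. For a bounded measurable $g:\Xi\to R$, we write $\|g\|_\infty=\sup|g|$ and $\|g\|_r=(E_P|g|^r)^{1/r}$. A $\tau$-net of a set is a finite subset within distance $\tau$ of each of its points. The positive constants $c,C$ may change from line to line. They depend only on $n$, and are called absolute when they do not depend on $n$.

## 2. Chords and cells.

Assumption 1 is in force in this section and the next. We use Minty's parametrization [14], in the spirit of Dudley's approximation of convex bodies [5]. Let

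$$Z(x)=x+F_P(x),\qquad \rho(x,y)=(y-x)^T\big(Z(y)-Z(x)\big).$$

The map $Z:2B\to3B$ is continuous, and $\rho(x,y)\ge\|y-x\|^2$.

A *test* is a pair $(x,u)$ with $x\in\frac32B$ and $\|u\|=1$. We denote it by its function $w(\xi)=u^TF(\xi,x)$, which satisfies $|w|\le1$. The function $\ell\mapsto u^T(Z(x+\ell u)-Z(x))$ is continuous, strictly increasing and at least $\ell$ on $[0,\frac12]$. Hence, for $0<\theta\le\frac12$, it takes the value $\theta$ at exactly one $\ell\in(0,\theta]$. We call $(x,x+\ell u)$ the *$\theta$-chord* of the test and $\ell$ its length. Note that $\rho(x,x+\ell u)=\theta\ell$.

DEFINITION 2.1. *Let $d=n(n+1)$ and $K_n=6(d+1)\sqrt{n+1}$. A finite set of tests is a $\theta$-cell if there is a linear space $W$ of bounded measurable functions, with $\dim W\le d$, such that each test $w$ in the set has some $v\in W$ with*

$$\|w-v\|_\infty\le K_n,\qquad\|w-v\|_2\le K_n\sqrt\theta .$$

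We first show that chords whose images under $Z$ nearly cross have endpoints that are all close in the sense of $\rho$.

LEMMA 2.2. *Let $0<r\le\theta\le\frac12$. The $\theta$-chords of length at most $r$ can be divided into at most $C\theta^{-1}(\theta r)^{-(n-1)/2}$ classes so that $\rho(a,b)\le18\,\theta r$ whenever $a$ and $b$ are endpoints of chords in one class.*

*Proof.* Put $h=\sqrt{\theta r}$. Let $\Sigma$ be the set of points of $3B$ having some coordinate that is an integer multiple of $\theta/(3\sqrt n)$. It lies in at most $C/\theta$ hyperplanes. So it can be divided into at most $C\theta^{-1}h^{-(n-1)}$ pieces of diameter at most $h$.

For a $\theta$-chord $(x_0,x_1)$ we have $\|Z(x_1)-Z(x_0)\|\ge\theta$. Some coordinate therefore varies by at least $\theta/(3\sqrt n)$ on the middle third of the segment $[Z(x_0),Z(x_1)]$. Hence there are $\alpha_0,\alpha_1\in[\frac13,\frac23]$, with sum one, such that

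$$\bar z=\alpha_0Z(x_0)+\alpha_1Z(x_1)\in\Sigma .$$

Fix such a choice, put $\bar x=\alpha_0x_0+\alpha_1x_1$, and classify the chord by the piece that contains $\bar z$.

Take two chords of one class, possibly equal, and mark the data of the second with primes. Expanding the products gives

$$S:=\sum_{i,j=0}^1\alpha_i\alpha_j'\,\rho(x_i,x_j')
=\alpha_0\alpha_1\rho(x_0,x_1)+\alpha_0'\alpha_1'\rho(x_0',x_1')+(\bar x-\bar x')^T(\bar z-\bar z').$$

The first two terms on the right are at most $h^2/4$ each. Moreover, $\|\bar z-\bar z'\|\le h$, and by convexity

$$\|\bar x-\bar x'\|^2\le\sum_{i,j}\alpha_i\alpha_j'\|x_i-x_j'\|^2\le S .$$

Thus $S\le h^2/2+h\sqrt S$, which implies $S\le2h^2$. The four terms of $S$ are nonnegative and $\alpha_i\alpha_j'\ge1/9$. So $\rho(x_i,x_j')\le18h^2$. □

The quantity $\rho$ involves only the expected map. Monotonicity lets it control the individual scenarios.

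LEMMA 2.3. *Let $Y\subset2B$ be finite, with $\rho(a,b)\le\delta$ for all $a,b\in Y$. There is a space $W_0$ of bounded measurable functions, with $\dim W_0\le d$, such that for all $x,y\in Y$ the function $(y-x)^TF(\cdot,x)$ is within $(n+1)\delta$ of $W_0$ in the norm $\|\cdot\|_1$.*

*Proof.* Let $k$ be the affine dimension of $Y$. Choose $a_0,\dots,a_k\in Y$ spanning a simplex of largest $k$-dimensional volume. The barycentric coordinates $\beta_i$ of any $y\in Y$ then satisfy $|\beta_i|\le1$. Let $W_0$ be spanned by the components of $F(\cdot,a_0),\dots,F(\cdot,a_k)$. Since $y-x=\sum_i\beta_i(a_i-x)$,

$$(y-x)^TF(\xi,x)=\sum_i\beta_i(a_i-x)^TF(\xi,a_i)-\sum_i\beta_i\,(a_i-x)^T\big(F(\xi,a_i)-F(\xi,x)\big).$$

The first sum belongs to $W_0$. In the second, the factor of $\beta_i$ is nonnegative and has expectation at most $\rho(x,a_i)\le\delta$. □

THEOREM 2.4. *Let $0<\ell\le\theta\le\frac12$. Every finite set of tests whose $\theta$-chords have length at least $\ell$ is a union of at most*

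$$C\,\theta^{-(n+1)/2}\,\ell^{-(n-1)/2}$$

*$\theta$-cells.*

*Proof.* Group the tests by the interval $(r/2,r]$ that contains the chord length, where $r=2^{-i}\theta\ge\ell$. Divide each group by Lemma 2.2. Since $n\ge2$, the numbers of classes are bounded by a geometric series whose sum has the stated order. It remains to show that each class is a $\theta$-cell.

Apply Lemma 2.3 to the endpoints of the chords in a class, and divide by the chord lengths. For each test $w$ of the class we obtain $\hat w\in W_0$ with

$$\|w-\hat w\|_1\le\delta:=36(n+1)\theta .$$

The functions $\hat w$ may be large, so we change the space. Let $k\le d$ be the dimension of their span. Choose tests $w_1,\dots,w_k$ of the class for which $|\det(\hat w_1,\dots,\hat w_k)|$, computed in a fixed basis of that span, is largest. By Cramer's rule, every $\hat w$ equals $\sum_i\gamma_i\hat w_i$ with $|\gamma_i|\le1$.

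Let $W$ be the span of $w_1,\dots,w_k$, and put $v=\sum_i\gamma_iw_i$. Then $\|w-v\|_\infty\le d+1$. Also

$$w-v=(w-\hat w)-\sum_i\gamma_i(w_i-\hat w_i),$$

so $\|w-v\|_1\le(d+1)\delta$. Multiplying the two bounds gives $\|w-v\|_2^2\le(d+1)^2\delta=K_n^2\theta$. □

## 3. Scenario selection.

We use the partial coloring lemma of Lovett and Meka [11], with its approximation parameter sent to zero. It reads as follows.

*If $v_1,\dots,v_K\in R^M$ and $c_1,\dots,c_K\ge0$ satisfy $\sum_ke^{-c_k^2/16}\le M/16$, then there is $\sigma\in[-1,1]^M$, with at least $M/2$ coordinates equal to $\pm1$, such that $|\sigma^Tv_k|\le c_k\|v_k\|$ for all $k$.*

The next lemma iterates it in the manner of [13, 16].

LEMMA 3.1. *Let $N\ge1$, and let $V$ be a space of bounded measurable functions with $\dim V\le N$. Let $g_1,\dots,g_K$ be bounded and measurable, and let $\lambda_k\ge0$ satisfy $\sum_ke^{-\lambda_k}\le N$. There is a rule $Q$ with at most $128N$ scenarios such that $E_Q=E_P$ on $V$ and*

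$$|E_Qg_k-E_Pg_k|\le C\Big(\sqrt{\lambda_k/N}\,\|g_k\|_2+(\lambda_k/N)\|g_k\|_\infty\Big),\qquad k=1,\dots,K.$$

*Proof.* The mean of a bounded random vector lies in the convex hull of its range. So we can start from a rule that agrees with $P$ on $V$ and on all $g_k$ and $g_k^2$.

Suppose that the current rule $Q$ has $M>128N$ scenarios $\xi^i$, with weights $p_i$. The set $J=\{i\mid p_i\le2/M\}$ has at least $M/2$ elements. Apply the partial coloring lemma to the vectors $(p_ig(\xi^i))_{i\in J}$. Use threshold $0$ for $g=1$ and for a basis of $V$. Use threshold $4\sqrt{\lambda_k}$ for $g=g_k$ and $g=g_k^2$. This is permitted because $(N+1)+2N\le|J|/16$.

Changing the sign of $\sigma$ if necessary, we may assume that at least $M/8$ of its coordinates equal $-1$. Replace $p_i$ by $(1+\sigma_i)p_i$ for $i\in J$. The result is a rule $Q'$ that has at most $7M/8$ scenarios and agrees with $Q$ on $V$.

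The vector associated with $g$ has norm at most $(2E_Qg^2/M)^{1/2}$. Hence

$$|E_{Q'}g_k-E_Qg_k|\le\sqrt{32\lambda_k/M}\;(E_Qg_k^2)^{1/2}.\tag{3.1}$$

The same estimate for $g_k^2$, together with $E_Qg_k^4\le\|g_k\|_\infty^2E_Qg_k^2$, gives

$$(E_{Q'}g_k^2)^{1/2}\le(E_Qg_k^2)^{1/2}+\sqrt{8\lambda_k/M}\,\|g_k\|_\infty .\tag{3.2}$$

Repeat until at most $128N$ scenarios remain. The sum of $M^{-1/2}$ over all steps is at most $CN^{-1/2}$. By (3.2), every intermediate rule satisfies

$$(E_Qg_k^2)^{1/2}\le\|g_k\|_2+C\sqrt{\lambda_k/N}\,\|g_k\|_\infty .$$

Summing (3.1) over the steps finishes the proof. □

PROPOSITION 3.2. *Let $0<\eta\le\frac12$, $m\ge1$ and $1\le p\le n$. Let $\mathcal T$ be a nonempty finite set of tests, each with a tolerance $s(w)\ge\eta$. Suppose that for every $\theta\in[\eta,\frac12]$ the set $\mathcal T_\theta=\{w\in\mathcal T\mid s(w)\le\theta\}$ is a union of at most $Cm\theta^{-p}$ $\theta$-cells. Then some rule $Q$ with at most*

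$$C\big(\eta^{-2}\omega_p(m\eta^2)+\eta^{-1}\ln(|\mathcal T|/\eta)\big)$$

*scenarios satisfies $|E_Qw-E_Pw|\le s(w)/4$ for all $w\in\mathcal T$.*

*Proof.* Put

$$t=m\eta^2,\quad N_0=\eta^{-2}\omega_p(t),\quad\theta_0=\min\{\tfrac12,t^{1/(p+1)}\},\quad\lambda_0=1+\max\{0,\ln t\}.$$

Checking the cases $t\le1$ and $t>1$ separately, we find

$$\theta_0\ge\eta,\qquad\lambda_0\theta_0\le N_0\eta^2,\qquad m\theta_0^{-p}e^{-\lambda_0}\le CN_0 .\tag{3.3}$$

*The space integrated exactly.* If $t>1$, let $V=\{0\}$. If $t\le1$, let $V$ be the sum of the spaces $W$ of all cells at the levels $\theta=4^i\theta_0\le\frac12$, $i\ge0$. In that case $\lambda_0=1$, so (3.3) gives $\dim V\le Cm\theta_0^{-p}\le CN_0$. Define the seminorm

$$[g]=\min_{v\in V}\big(\|g-v\|_2+\sqrt\eta\,\|g-v\|_\infty\big).$$

Then

$$[w]\le C\sqrt{\max\{\theta_0,s(w)\}},\qquad w\in\mathcal T.\tag{3.4}$$

Indeed, if the maximum exceeds $\frac18$, this follows from $[w]\le2$. Otherwise $t\le1$, and one of the levels used for $V$ lies between the maximum and four times the maximum.

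*Nets.* Consider the levels $\theta_j=4^{-j}\theta_0\ge\eta$, $j\ge0$, and measure distances by $[\,\cdot\,]$. By Definition 2.1 and (3.4), each cell of $\mathcal T_{\theta_j}$ lies within $C\sqrt{\theta_j}$ of a ball of radius $C\sqrt{\theta_0}$ in a space of dimension at most $d$. That ball is covered by $(C2^j)^d$ balls of radius $\sqrt{\theta_j}$. Hence $\mathcal T_{\theta_j}$ has a $C\sqrt{\theta_j}$-net $\mathcal A_j$ with

$$|\mathcal A_j|\le m\theta_0^{-p}e^{C_1(j+1)},$$

where $C_1$ depends only on $n$.

*Links.* To each $a\in\mathcal A_0$ attach the function $g=a$. To each $a\in\mathcal A_j$, $j\ge1$, attach $g=a-a'$, where $a'$ is a nearest point of $\mathcal A_{j-1}$. These *links of level $j$* satisfy $[g]\le C\sqrt{\theta_j}$. Give them the parameter

$$\lambda=\lambda_0+(C_1+1)(j+1).$$

Each $w\in\mathcal T$ also receives a *terminal link*, with parameter $\lambda=\ln|\mathcal T|$. If $s(w)>\theta_0$, it is $w$ itself. Otherwise, take the largest $j$ with $\theta_j\ge s(w)$, and let the link be $w-a$, where $a$ is a nearest point of $\mathcal A_j$. In both cases its seminorm is at most $C\sqrt{s(w)}$.

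Every $w$ is the sum of its terminal link and at most one link of each level. By (3.3), the sum of $e^{-\lambda}$ over all links is at most $CN_0+1$.

*Selection.* Let $N=K\big(N_0+\eta^{-1}\ln(|\mathcal T|/\eta)\big)$, with a large constant $K$. Since $\lambda_0\le N_0\eta$ and $j\le C\ln(1/\eta)$, every parameter satisfies $\lambda\le N\eta$. Apply Lemma 3.1 to $V$ and to the links, each reduced by its minimizing element of $V$. For every link this gives

$$|E_Qg-E_Pg|\le C\sqrt{\lambda/N}\,[g].$$

Summing along the decomposition of $w$ and using (3.3), we obtain

$$|E_Qw-E_Pw|\le C\sqrt{\frac{\lambda_0\theta_0}{N}}\sum_{j\ge0}2^{-j}\sqrt{j+1}+C\sqrt{\frac{s(w)\ln|\mathcal T|}{N}}\le\frac{C\,s(w)}{\sqrt K}.$$

The last constant does not depend on $K$, so a large $K$ gives the claim. □

Monotonicity carries estimates on a net over to all feasible sets and all shifts.

LEMMA 3.3. *Let $0<\eta\le\frac12$ and let $Q$ be a rule.*

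*(i) Suppose that $F_P$ is $\Lambda$-Lipschitz and that $\|F_Q-F_P\|\le\eta$ on an $(\eta^2/\Lambda)$-net of $\frac32B$. Then $Q$ has gap error at most $10\eta$.*

*(ii) Let $\mathcal G$ be an $(\eta^2/20)$-net of $B$, and suppose that*

$$\big|(a-b)^T\big(F_Q(b)-F_P(b)\big)\big|\le\tfrac14\rho(a,b)\quad\text{for all }a,b\in\mathcal G\text{ with }\|a-b\|\ge\eta.\tag{3.5}$$

*Then $Q$ has distance error at most $4\eta$.*

*Proof.* (i) Let $y\in B$, $\|u\|=1$ and $r=\eta/\Lambda$. Choose a net point $x$ within $\eta r$ of $y+ru$. Since $F_Q$ is monotone and bounded by one, $r\,u^T(F_Q(x)-F_Q(y))\ge-2\eta r$. Therefore

$$u^TF_Q(y)\le u^TF_Q(x)+2\eta\le u^TF_P(x)+3\eta\le u^TF_P(y)+5\eta .$$

So $\|F_Q-F_P\|\le5\eta$ on $B$. If $y$ solves VI$(X,q+F_Q)$ and $x\in X$, then

$$(y-x)^T(q+F_P(y))\le(y-x)^T(F_P(y)-F_Q(y))\le10\eta .$$

(ii) Write $Z_Q=I+F_Q$. Let $x^*$ solve VI$(X,q+Z)$ and let $y$ solve VI$(X,q+Z_Q)$. Suppose that $\|y-x^*\|\ge4\eta$, and put $u=(y-x^*)/\|y-x^*\|$. Adding the two variational inequalities gives

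$$u^T\big(Z_Q(y)-Z(x^*)\big)\le0.\tag{3.6}$$

Choose $a,b\in\mathcal G$ within $\eta^2/20$ of $x^*+\eta u$ and $y-\eta u$, respectively. The maps $Z$ and $Z_Q$ are monotone and bounded by two on $B$. Hence

$$u^T\big(Z(a)-Z(x^*)\big)\ge-\eta/5,\qquad u^T\big(Z_Q(y)-Z_Q(b)\big)\ge-\eta/5 .$$

We have $\|b-a\|\ge1.9\eta$, and $u'=(b-a)/\|b-a\|$ satisfies $\|u'-u\|\le\eta/10$. By (3.5),

$$u^T\big(Z_Q(b)-Z(a)\big)\ge\frac34\,\frac{\rho(a,b)}{\|b-a\|}-0.4\eta\ge\frac34\|b-a\|-0.4\eta>\eta .$$

The sum of these three inequalities contradicts (3.6). □

THEOREM 3.4. *Let $n\ge2$, $\Lambda\ge1$ and $0<\varepsilon\le\frac12$.*

*(i) $N_g(n,\Lambda,\varepsilon)\le C\varepsilon^{-2}\omega_n(\Lambda^{(n-1)/2}\varepsilon^2)$.*

*(ii) If $n\le5$, then $N_d(n,\varepsilon)\le C\varepsilon^{-(3n+1)/(n+3)}$.*

*(iii) Under Assumption 1, the empirical measure of $N\ge Cn\varepsilon^{-2}\ln(1/\varepsilon)$ iid scenarios has distance error at most $\varepsilon$ with probability at least $1-\varepsilon^n$. Here $C$ is absolute.*

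*Proof.* (i) Take a net as in Lemma 3.3(i) for the accuracy $\varepsilon/10$, with at most $(C\Lambda/\varepsilon^2)^n$ points. Use as tests all pairs of a net point and a coordinate direction, with the common tolerance $\eta=\varepsilon/(10\sqrt n)$.

Since $Z$ is $(1+\Lambda)$-Lipschitz, every $\theta$-chord has length at least $\theta/(1+\Lambda)$. By Theorem 2.4, Proposition 3.2 applies with $m=\Lambda^{(n-1)/2}$ and $p=n$. The resulting rule has gap error at most $\varepsilon$. With $t=m\varepsilon^2$, it has at most

$$C\big(\varepsilon^{-2}\omega_n(t)+\varepsilon^{-1}\ln(\Lambda/\varepsilon)\big)$$

scenarios. The second term is absorbed by the first, because

$$\ln\Lambda\le2\max\{0,\ln t\}+4\ln(1/\varepsilon)\quad\text{and}\quad\varepsilon^{-2}\omega_n(t)\ge\varepsilon^{-4/3}.$$

(ii) Put $\eta=\varepsilon/4$, and take $\mathcal G$ as in Lemma 3.3(ii), with $|\mathcal G|\le(60/\eta^2)^n$. For each pair $a,b$ in (3.5), use the test $(b,(a-b)/\|a-b\|)$ with tolerance

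$$s=\rho(a,b)/\|a-b\|\ge\eta .$$

If several pairs give the same test, keep the least tolerance. When $s\le\theta$, the $\theta$-chord of this test extends at least as far as $a$, so its length is at least $\eta$.

By Theorem 2.4, Proposition 3.2 applies with $m=\eta^{-(n-1)/2}$ and $p=(n+1)/2$. Its conclusion is (3.5). For $n\le5$ we have $m\eta^2=\eta^{(5-n)/2}\le1$, and

$$\eta^{-2}\omega_p(m\eta^2)=\eta^{-2+(5-n)/(n+3)}=\eta^{-(3n+1)/(n+3)} .$$

This absorbs the remaining term $C\eta^{-1}\ln(1/\eta)$.

(iii) Keep $\eta$ and $\mathcal G$ as in (ii). Since $\rho(a,b)\ge\eta\|a-b\|$ for the pairs in (3.5), it suffices that $\|F_Q-F_P\|\le\eta/4$ on $\mathcal G$. At a fixed point, this norm has expectation at most $N^{-1/2}$, and replacing one scenario changes it by at most $2/N$. By the bounded differences inequality, it exceeds $N^{-1/2}+\eta/8$ with probability at most $e^{-N\eta^2/128}$. A union bound over $\mathcal G$ completes the proof. □

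REMARK 1. *The rules in (i) and (ii) are constructed from $P$. They bound the size of the scenario problem, not the number of observations needed to learn an unknown distribution.*

## 4. Lower bounds.

We prove the lower bounds for a wider class of approximations. Fix any operation $\mathcal S$ that sends continuous maps $2B\to R^n$ to continuous maps. It may be the identity, or a smoothing whose parameter depends on $n$, $\Lambda$, $N$ and $\varepsilon$. An *$N$-term approximation* is a map

$$\hat F=\sum_{i\in J}a_i\,\mathcal SF(i,\cdot),\qquad J\subseteq\Xi,\quad|J|\le N,\quad a_i\in R.$$

Its errors are defined as in Definition 1.1, with $\hat F$ in place of $F_Q$. Adding zero weights, we may assume $|J|=N$. Only the feasible set $X=B$ will be used.

As in [7, 18], we place independent random features at many locations of a convex function. The task is to fit in as many as Theorem 2.4 permits.

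Call $g:R^n\to R$ a *pattern* if it is smooth, is supported in the open unit ball, and satisfies $\|\nabla g\|\le1$ and $\nabla^2g\succeq-I$. Fix a smooth function $\psi$ with $\psi(s)=s^2/2$ on $[-1,1]$, $0\le\psi''\le1$ everywhere, and $\psi''=0$ outside $[-2,2]$. Thus $|\psi'|\le2$.

Write $x=(x_1,x')\in R\times R^{n-1}$. For $\Lambda\ge1$, put

$$h=\tfrac14\Lambda^{-1/2},\qquad k=\big\lceil(\Lambda/4)^{(n-1)/2}\big\rceil .$$

By comparison of volumes, the ball of radius $\frac14$ in $R^{n-1}$ contains points $z_1,\dots,z_k$ at mutual distances at least $2h$. Introduce the local coordinates

$$\zeta^j(x)=\big(x_1/h^2,\ (x'-z_j)/h\big).$$

The *blocks* $\{x\mid\|\zeta^j(x)\|<1\}$ are disjoint and lie in $\frac12B$. Given patterns $g_{ij}$, $1\le i\le M$, $1\le j\le k$, let $P$ be uniform on $\Xi=\{1,\dots,M\}$, and define

$$f_i(x)=h^2\psi(x_1/h^2)+\tfrac12\|x'\|^2+h^2\sum_{j=1}^kg_{ij}(\zeta^j(x)),\qquad F(i,\cdot)=c_0\nabla f_i .\tag{4.1}$$

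LEMMA 4.1. *Suppose that $M^{-1}\sum_i\|\nabla^2g_{ij}(\zeta)\|\le C_2$ for all $j$ and $\zeta$, and let $c_0=1/(16(1+C_2))$. Then $F$ satisfies Assumption 1 and $F_P$ is $\Lambda$-Lipschitz.*

*Proof.* On block $j$, the function $f_i$ equals $h^2\big(\frac12\|\zeta^j\|^2+g_{ij}(\zeta^j)\big)$ plus an affine function of $x'$. Its Hessian is therefore positive semidefinite on the blocks, and clearly also outside them. On $2B$ we have $\|\nabla f_i\|\le2+2+1$. Finally, the Jacobian of $F_P$ has norm at most $c_0(1+C_2)h^{-2}=\Lambda$. □

The first choice of patterns makes every scenario map constant near the centers of the blocks.

LEMMA 4.2. *There are absolute constants $c,R_0>0$ with the following property. If $k\ge R_0N$, there is an instance as in Lemma 4.1 such that $F_P$ is constant within distance $1/(64\Lambda)$ of each point $y^j=(0,z_j)$, and every $N$-term approximation satisfies*

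$$\max_j\|\hat F(y^j)-F_P(y^j)\|\ge c\min\Big\{1,\sqrt{\ln(k/N)/N}\Big\}.$$

*Proof.* All constants in this proof are absolute. Let $\beta$ be smooth and convex, with $\beta(s)=0$ for $s\le-\frac1{16}$ and $\beta(s)=s$ for $s\ge\frac1{16}$. For $\sigma=\pm1$, put

$$g_\sigma(\zeta)=\beta\Big(\frac{1+\sigma\zeta_1}8-\frac{\|\zeta\|^2}2\Big).$$

This function vanishes for $\|\zeta\|\ge\frac34$. Since $0\le\beta'\le1$ and $\beta''\ge0$, it is a pattern, and $\|\nabla^2g_\sigma\|\le C$. For $\|\zeta\|\le\frac14$ we have $\frac12\|\zeta\|^2+g_\sigma(\zeta)=(1+\sigma\zeta_1)/8$.

Take $M=2N$ and $g_{ij}=g_{\sigma_{ij}}$, with independent uniform signs $\sigma_{ij}$. Each $F(i,\cdot)$ is then constant within distance $h^2/4=1/(64\Lambda)$ of $y^j$, with first component $c_0\sigma_{ij}/8$.

Fix $J$ with $|J|=N$, and condition on the signs of the scenarios in $J$. Let $V\subseteq R^k$ be spanned by the vector $(\sum_{i\in J}\sigma_{ij})_j$ and the $N$ vectors of first components of $\mathcal SF(i,\cdot)$ at $y^1,\dots,y^k$, $i\in J$. Put $Y_j=\sum_{i\notin J}\sigma_{ij}$. For any weights, the first components of $F_P-\hat F$ at these points form a vector

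$$\frac{c_0}{16N}(Y-v)\quad\text{with }v\in V.$$

Let $0<r\le N$ and $\pi=\mathrm{prob}\{Y_1\ge r\}$. The standard lower estimate for binomial tails gives $\pi\ge ce^{-Cr^2/N}$. If $\max_j|Y_j-v_j|<r$, then

$$Y_j>-r\ \text{ where }v_j\ge0,\qquad Y_j<r\ \text{ where }v_j<0 .$$

For a given set $\{j\mid v_j\ge0\}$, this event has probability $(1-\pi)^k$. As $v$ ranges over $V$, these sets form a class of Vapnik–Chervonenkis dimension at most $\dim V\le2N$ [6]. By Sauer's lemma there are at most $(ek/2N)^{2N}$ of them. There are at most $4^N$ sets $J$.

Put $R=k/N$. The probability that $\max_j|Y_j-v_j|<r$ for some $J$ and $v$ is thus at most $(eR)^{2N}e^{-\pi k}$. Choose $r=c\min\{N,\sqrt{N\ln R}\}$ with $c$ so small that $\pi\ge c'R^{-1/2}$. For $R\ge R_0$ the probability is less than one. Any choice of signs outside this event gives the required instance. □

The second choice fills each block with a system of nearly orthogonal ridge functions, similar to ridgelets [2].

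LEMMA 4.3. *Let $0<\theta\le1$ and $m=\Lambda^{(n-1)/2}$. If $1\le N\le c\,m\theta^{-n}$, there is an instance as in Lemma 4.1 for which every $N$-term approximation satisfies*

$$\max_{y\in\frac12B}\|\hat F(y)-F_P(y)\|\ge c\sqrt{\theta^{n+1}/m}.$$

*Proof.* *The patterns.* Let $\mathcal A$ be a maximal $\theta$-separated set of unit vectors $a$ with $a_1\ge0.9$. Let $\Gamma$ consist of the pairs $\gamma=(a,b)$ with $a\in\mathcal A$, $b\in\theta\mathbb Z$ and $|b|\le\frac14$. Then $|\Gamma|\asymp\theta^{-n}$.

Choose a nonzero smooth $\Phi$ supported in $[-\frac14,\frac14]$ such that its derivative $\phi=\Phi^{(n-1)}$ satisfies $|\phi|,|\phi'|,|\phi''|\le1$. Let $\chi\ge0$ be smooth, supported in the open unit ball, and equal to one on $\frac34B$. With $s_\gamma=(a^T\zeta-b)/\theta$, put

$$g_{\gamma,\sigma}(\zeta)=c_1\chi(\zeta)\,\theta\big(\psi(s_\gamma)+\sigma\phi(s_\gamma)\big),\qquad\sigma=\pm1 .$$

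The function $\theta(\psi(s_\gamma)+\sigma\phi(s_\gamma))$ is convex, and it is bounded on $B$ together with its gradient, uniformly in $\theta$ and $\gamma$. So $g_{\gamma,\sigma}$ is a pattern for a small constant $c_1$.

The Hessian of that function has norm at most $2/\theta$ and vanishes unless $|s_\gamma|\le2$. For fixed $\zeta$ and $a$, the latter holds for at most five values of $b$. Hence the average over $\gamma$ of $\max_\sigma\|\nabla^2g_{\gamma,\sigma}(\zeta)\|$ is at most $C$.

Take $M=k|\Gamma|\asymp m\theta^{-n}$. Assign an index $\gamma(i)$ to each scenario so that every element of $\Gamma$ is used $k$ times. Let $g_{ij}=g_{\gamma(i),\sigma_{ij}}$, with independent uniform signs. Lemma 4.1 applies, with the same $c_0$ for every choice of the signs.

*Near orthogonality.* On $\frac34B$, the part of $\partial_1g_{\gamma,\sigma}$ that depends on $\sigma$ is $c_1\sigma r_\gamma$, where $r_\gamma=a_1\phi'(s_\gamma)$. Fix a smooth $\chi_0\ge0$ supported in $\frac34B$ and equal to one on $\frac58B$. In $L^2(\chi_0\,d\zeta)$ we have $\|r_\gamma\|^2\asymp\theta$.

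Let $S_\gamma=\{\zeta\in B\mid|s_\gamma|\le\frac14\}$. For fixed $a$ these slabs are disjoint, and each has volume at most $C\theta$. If $\gamma'=(a',b')$ with $a'\ne a$, there is a unit vector $e$ with $e^Ta'=0$ and $e^Ta\ge\frac12\|a-a'\|$. The function $r_{\gamma'}$ is constant in the direction $e$, and $\phi'=\Phi^{(n)}$. Integrating by parts $n$ times in that direction gives

$$|\langle r_\gamma,r_{\gamma'}\rangle|\le C\big(\theta/\|a-a'\|\big)^n\,\mathrm{vol}(S_\gamma\cap S_{\gamma'}).$$

The sum over $b'$ is at most $C\theta(\theta/\|a-a'\|)^n$. The sum of these bounds over $a'$ is at most $C\theta$, because $\mathcal A$ is $\theta$-separated on a sphere of dimension $n-1$. Thus the absolute row sums of the Gram matrix are at most $C\theta$, and

$$\Big\|\sum_\gamma\alpha_\gamma r_\gamma\Big\|^2\le C\theta\sum_\gamma\alpha_\gamma^2\qquad\text{for all real }\alpha_\gamma .\tag{4.2}$$

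*The omitted scenarios.* Let $\mathcal H$ be the orthogonal sum of $k$ copies of $L^2(\chi_0\,d\zeta)$. For a continuous map $H$, let $\mathcal RH\in\mathcal H$ consist of its first component on the $k$ blocks, in local coordinates. Then

$$\|\mathcal RH\|\le C\sqrt k\,\max_{\frac12B}\|H\|.\tag{4.3}$$

We may assume $N\le c_2M$ for a constant $c_2$ as small as we wish. In particular, $M\ge1/c_2$. Fix $J$ and condition on its signs. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the orthogonal complement of the vectors $\mathcal R\mathcal SF(i,\cdot)$, $i\in J$. For all weights,

$$\|\mathcal R(F_P-\hat F)\|\ge\|\Pi\mathcal RF_P\|=\frac{c_0c_1}{M}\,D,\qquad D=\|\Pi(v_0+U\sigma)\| .\tag{4.4}$$

Here $v_0$ is fixed, $\sigma=(\sigma_{ij})_{i\notin J,\,j\le k}$, and the $j$th component of $U\sigma$ is $\sum_{i\notin J}\sigma_{ij}r_{\gamma(i)}$.

Each $\gamma$ is used at most $k$ times, so (4.2) gives $\|U\|^2\le Ck\theta$. For the Hilbert–Schmidt norm, $\|U\|_{HS}^2\ge c(M-N)k\theta$. Since $I-\Pi$ has rank at most $N$,

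$$E[D^2]\ge\|\Pi U\|_{HS}^2\ge\|U\|_{HS}^2-N\|U\|^2\ge cMk\theta .$$

Talagrand's inequality [17] states that a convex $L$-Lipschitz function of independent signs deviates from its median by at least $s$ with probability at most $4e^{-s^2/(16L^2)}$. Apply it to $D$, with $L=C\sqrt{k\theta}$. Integrating the tail shows that the median is at least $(E[D^2])^{1/2}-CL\ge c\sqrt{Mk\theta}$. A second application gives

$$\mathrm{prob}\big\{D\le c\sqrt{Mk\theta}\big\}\le4e^{-cM},$$

with constants that do not depend on $c_2$ once $c_2$ is small.

There are at most $(e/c_2)^{c_2M}$ sets $J$. For small $c_2$, some choice of signs therefore gives $D>c\sqrt{Mk\theta}$ for all $J$. By (4.3) and (4.4), the error is at least $c\sqrt{\theta/M}$. □

THEOREM 4.4. *Let $n\ge2$, $\Lambda\ge1$ and $0<\varepsilon\le c$. If*

$$1\le N\le c\,\varepsilon^{-2}\omega_n(\Lambda^{(n-1)/2}\varepsilon^2),$$

*there is an instance satisfying Assumption 1, with $F_P$ $\Lambda$-Lipschitz, for which every $N$-term approximation has gap error greater than $\varepsilon$. Consequently, (1.1) holds.*

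*Proof.* Put $m=\Lambda^{(n-1)/2}$ and $t=m\varepsilon^2$. We first find an instance for which every $\hat F$ has a point $y\in\frac12B$ with

$$\|\hat F(y)-F_P(y)\|>2\varepsilon .\tag{4.5}$$

If $t\le t_1$ for a small constant $t_1$, apply Lemma 4.3 with $\theta=(t/t_1)^{1/(n+1)}$. The error is at least $c\varepsilon/\sqrt{t_1}>2\varepsilon$, and $m\theta^{-n}\asymp\varepsilon^{-2}t^{1/(n+1)}$.

If $t\ge t_2$ for a large constant $t_2$, let $N\le c_3\varepsilon^{-2}\ln t$ with $c_3\le1$. Then

$$k/N\ge ct/\ln t\ge\max\{R_0,\sqrt t\}.$$

Lemma 4.2 gives an error of at least $c\min\{1,\varepsilon/\sqrt{2c_3}\}$. This exceeds $2\varepsilon$ when $c_3$ and $\varepsilon$ are small.

If $t_1<t<t_2$, decrease $\Lambda$ until $t=t_1$. This is possible when $\varepsilon^2\le t_1$, and it changes $\omega_n(t)$ by a bounded factor.

Now take $q=-\hat F(y)$, so that $y$ solves VI$(B,q+\hat F)$. With $e=F_P(y)-\hat F(y)$,

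$$\mathrm{gap}(y;B,q+F_P)=y^Te+\|e\|\ge\tfrac12\|e\|>\varepsilon .$$

Together with Theorem 3.4(i), this proves (1.1). □

THEOREM 4.5. *There is an absolute constant $c>0$ such that the following holds for $0<\varepsilon\le c$. Suppose that $N\ge1$ and*

$$N\le c\,\varepsilon^{-2n/(n+1)}\ \ (2\le n\le4),\qquad N\le c\,\varepsilon^{-2}\ \ (n=5),\qquad N\le c\,n\varepsilon^{-2}\ln(1/\varepsilon)\ \ (n\ge6).$$

*Then there is an instance satisfying Assumption 1 for which every $N$-term approximation has distance error greater than $\varepsilon$. Consequently, (1.2) holds.*

*Proof.* It suffices to obtain (4.5) at a point $y\in\frac12B$ such that $F_P$ is $1$-Lipschitz within distance $\varepsilon$ of $y$. To see this, take $q=-y-\hat F(y)$. Then $y$ solves VI$(B,I+q+\hat F)$. If the solution $x^*$ of VI$(B,I+q+F_P)$ were within $\varepsilon$ of $y$, it would be an interior point of $B$. It would then satisfy

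$$x^*-y+F_P(x^*)-F_P(y)=\hat F(y)-F_P(y).$$

The left side has norm at most $2\varepsilon$, contrary to (4.5).

For $n\le4$, use the instance from Theorem 4.4 with $\Lambda=1$.

For $n\ge5$, use Lemma 4.2 with $\Lambda=1/(128\varepsilon)$. Then $F_P$ is constant within distance $2\varepsilon$ of each $y^j$, and

$$k\ge(512\,\varepsilon)^{-(n-1)/2}.$$

If $n=5$, a small $c$ ensures $k/N\ge\max\{R_0,e\}$. The error is then at least a constant multiple of $N^{-1/2}$, which gives (4.5).

Let $n\ge6$ and $c\le1$. For $\varepsilon$ below an absolute constant,

$$\ln k\ge0.45(n-1)\ln(1/\varepsilon),\qquad\ln N\le(2.1+0.005n)\ln(1/\varepsilon).$$

Hence $\ln(k/N)\ge0.02\,n\ln(1/\varepsilon)$. Lemma 4.2 again gives (4.5) if $c$ is small. The upper bounds in (1.2) are Theorem 3.4(ii) and (iii). □

REMARK 2. *The hard instances depend on $N$ and $\varepsilon$. The theorems concern guarantees for the whole class, and do not exclude faster convergence for a particular model.*

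## 5. Application to expected residual minimization.

We first apply the upper bounds to the traffic model of [3]. We then give a lower bound within the ERM-formulation itself.

### 5.1. Stationary points of smoothed problems.

Let $A$ be the incidence matrix of origin-destination pairs and paths, and let $I_i$ be the set of paths of pair $i$. Let $b_\xi>0$ be the demand and $G(\xi,\cdot)$ the path cost, which need not be monotone. With the recourse $u=u(\xi,x)=x+A^\dagger(b_\xi-Ax)$, the residual of [3] and its smoothing are

$$f(\xi,x)=u^TG(\xi,u)+\sum_i(b_\xi)_i\max_{j\in I_i}\{-G_j(\xi,u)\},$$

$$f_\mu(\xi,x)=u^TG(\xi,u)+\mu\sum_i(b_\xi)_i\ln\sum_{j\in I_i}e^{-G_j(\xi,u)/\mu}.$$

Both depend only on the component of $x$ in the null space of $A$. We identify that space with $R^n$, assume $n\ge2$, and scale it so that the compact convex feasible set $D$ lies in $B$. Put $\varphi=E_P[f(\xi,\cdot)]$ and $\varphi_\mu=E_P[f_\mu(\xi,\cdot)]$.

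ASSUMPTION 2. *The data are measurable in $\xi$, and $b_\xi$ is bounded. The map $x\mapsto G(\xi,u(\xi,x))$ is twice continuously differentiable. This map and its first two derivatives are bounded on $\Xi\times2B$.*

Under this assumption there is $\kappa>0$ such that, on $\Xi\times2B$ and for $0<\mu\le1$,

$$\|\nabla f_\mu\|\le\kappa,\qquad-\kappa I\preceq\nabla^2f_\mu\preceq(\kappa/\mu)I,\qquad0\le f_\mu-f\le\kappa\mu.\tag{5.1}$$

Indeed, the gradient of each smoothed maximum is a convex combination of the gradients of its arguments. Its Hessian is the same combination of their Hessians, plus $1/\mu$ times a covariance matrix of their gradients.

THEOREM 5.1. *Let Assumption 2 hold, and let $0<\varepsilon\le\frac12$ and $0<\mu\le1$.*

*(i) There is a rule $Q$ with at most $C\varepsilon^{-2}\omega_n(\mu^{-(n-1)/2}\varepsilon^2)$ scenarios such that every stationary point $y$ of $E_Q[f_\mu(\xi,\cdot)]$ on $D$ satisfies*

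$$\nabla\varphi_\mu(y)^T(x-y)\ge-3\kappa\varepsilon\qquad\text{for all }x\in D.$$

*(ii) If $n\le5$ and $\mu\le\varepsilon^2$, there is a rule $Q$ with at most $C\varepsilon^{-(3n+1)/(n+3)}$ scenarios such that every stationary point of $E_Q[f_\mu(\xi,\cdot)]$ on $D$ is within $2\varepsilon$ of a point $\hat x\in D$ with*

$$\varphi'(\hat x;x-\hat x)\ge-8\kappa\varepsilon\|x-\hat x\|\qquad\text{for all }x\in D.$$

*Proof.* By (5.1), the map $F(\xi,x)=(\nabla f_\mu(\xi,x)+\kappa x)/(3\kappa)$ satisfies Assumption 1 and is $(1/\mu)$-Lipschitz. A stationary point $y$ of $E_Q[f_\mu(\xi,\cdot)]$ solves VI$(D,q+F_Q)$ with $q=-y/3$. So (i) follows from Theorem 3.4(i).

The same point solves VI$(D,I+q+F_Q)$ with $q=-4y/3$. The solution $x^*$ of VI$(D,I+q+F_P)$ minimizes

$$\Psi_\mu(x)=\varphi_\mu(x)+2\kappa\|x-y\|^2$$

on $D$. For the rule of Theorem 3.4(ii) we have $\|x^*-y\|\le\varepsilon$.

Let $\hat x$ minimize $\varphi+2\kappa\|\cdot-y\|^2$ on $D$. Since $\Psi_\mu$ is strongly convex with modulus $3\kappa$, (5.1) gives

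$$\tfrac32\kappa\|\hat x-x^*\|^2\le\Psi_\mu(\hat x)-\Psi_\mu(x^*)\le\kappa\mu .$$

Hence $\|\hat x-y\|\le2\varepsilon$. The function $\varphi+\frac\kappa2\|\cdot\|^2$ is convex, so $\varphi$ has directional derivatives. The optimality condition at $\hat x$ yields the last inequality. □

The seven-link network in [3] has six paths and two origin-destination pairs, so $n=4$. For all data on it that satisfy Assumption 2, part (ii) requires $O(\varepsilon^{-13/7})$ scenarios, however small $\mu$ is. We do not claim that this count is optimal for a fixed network.

### 5.2. A linear model in six variables.

Let $X$ be a polytope, and let the scenario map be $x\mapsto x+q_\xi+q$. Only the vector $q_\xi$ is random, and $q$ is a deterministic shift. The ERM-formulation with the gap residual is

$$\min_{x\in X}\ E_P\Big[\max_{y\in X}\,(x-y)^T(x+q_\xi+q)\Big].\tag{5.2}$$

It is strongly convex. We denote its solution by $x_P(q)$.

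THEOREM 5.2. *For every sufficiently small $\varepsilon>0$ there are a polytope $X\subset R^6$ and a finitely supported random vector $q_\xi$, both bounded by an absolute constant, with the following property. Every rule $Q$ on the support of $P$ that satisfies*

$$\|x_Q(q)-x_P(q)\|\le\varepsilon\qquad\text{for all }\|q\|\le60$$

*has at least $c\,\varepsilon^{-2}$ scenarios, where $c$ is absolute.*

*Proof.* By Bertrand's postulate, there is an odd prime $K\asymp\varepsilon^{-1/2}$ such that $h=1/(8K)$ satisfies $\varepsilon<h^2/220$. Put $k=K^4$ and $L=\{0,\dots,K-1\}^4$.

Identify $(\mathbb Z/K\mathbb Z)^4$ with the additive group of the field with $k$ elements. Let $\sigma:\mathbb Z^4\to\{-1,0,1\}$ be induced by the quadratic character of that field. For $l,l'\in L$, the standard character identities are

$$\sum_{j\in L}\sigma(j+l)=0,\qquad\sum_{j\in L}\sigma(j+l)\sigma(j+l')=k\,\delta_{ll'}-1 .\tag{5.3}$$

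In $R\times R^4\times R$, let $X$ be the convex hull of the box $[-10,10]^5\times[-75,-25]$ and the points

$$y_\infty=(0,0,-100),\qquad y_i=\big(\sigma(i),\,hi,\,-\tfrac12\|hi\|^2\big),\quad i\in L+L .$$

Its diameter is at most $110$. Let $\Xi=L\cup\{\infty\}$. Give mass $\frac12$ to $\infty$, spread the rest uniformly on $L$, and put

$$q_l=-(0,hl,1),\qquad q_\infty=(0,0,1).$$

Fix $j\in L$ and let $p=(0,hj,0)$. For $l\in L$,

$$(p-q_l)^Ty_i=\tfrac12\|h(j+l)\|^2-\tfrac12\|h(j+l-i)\|^2 .$$

The same linear function is at most $-15$ on the box and at $y_\infty$. So it is maximized over $X$ at $v_l=y_{j+l}$, with a margin of at least $h^2/2$ over all other vertices. Likewise, $p-q_\infty$ is maximized at $v_\infty=y_\infty$, with a larger margin. These vertices remain the unique maximizers when $p$ moves by less than $h^2/220$.

Put

$$x^*=p+E_P[v_\xi-q_\xi],\qquad q=-x^*-p .$$

Then $\|x^*-(0,0,-50)\|\le1$ and $\|q\|\le60$. For any rule $Q$ and $\|x-x^*\|<h^2/220$, the point $x$ is interior to $X$, and the objective of (5.2) under $Q$ has gradient

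$$2x+q-E_Q[v_\xi-q_\xi].$$

For $Q=P$ this vanishes at $x^*$, so $x_P(q)=x^*$. For a rule $Q$ as in the statement it vanishes at $x_Q(q)$. Hence

$$\big\|E_Q[v_\xi-q_\xi]-E_P[v_\xi-q_\xi]\big\|\le2\varepsilon.\tag{5.4}$$

Let $Q$ have $N$ scenarios and weights $a_l$ on $L$, with total $\alpha$. The last coordinate of $v_\xi-q_\xi$ lies in $[\frac78,1]$ for $\xi\in L$ and equals $-101$ for $\xi=\infty$. So (5.4) forces $\alpha\ge\frac14$.

By (5.3), the first coordinate of (5.4) gives $|\sum_la_l\sigma(j+l)|\le2\varepsilon$. This holds for every $j\in L$. Averaging the squares over $j$ and using (5.3) again, we obtain

$$4\varepsilon^2\ge\sum_la_l^2-\frac{\alpha^2}k\ge\alpha^2\Big(\frac1N-\frac1k\Big).$$

Thus $1/N\le64\varepsilon^2+1/k\le C\varepsilon^2$. □
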